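# Dissipative Retrieval of Entangled Memories up to the Holevo Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many entangled states the truncated-projector Hamiltonian of Hu, Agarwal and Martin can retrieve when its interaction order is a fixed fraction $\kappa$ of the number of spins $N$. The memories are independent random dimer coverings, graph states or Haar-random states, and the cue is a memory depolarized with error rate $\delta<1/2$. We find an explicit exponent $C(\kappa,\delta)$. With $2^{RN}$ memories and $R<C$, an idealized cold bath restores a typical memory in time $O(\log N)$. The bath couples to single spins, responds to relative energy changes, and is the same for all sets of memories. At an explicit order $\kappa_*<3/4$, the exponent reaches the Holevo limit, which no quantum operation can exceed. For $R>C$ we prove two converses. First, no Hamiltonian of the same order works with this bath if its density of states is much narrower than the resolution of the bath. Second, for Pauli-invariant ensembles and additive Pauli-covariant learning rules, no protocol works unless it resolves an exponentially small fraction of that width.

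## I. Introduction

An associative memory must hold many patterns in one set of couplings and recover each from a damaged copy. In the Hopfield network [1], each pattern adds one contribution to the energy, and recovery is a descent by single-spin moves. The number of recoverable patterns grows with the order of the interactions, and is exponential in the number of spins when all orders are present [2–4]. Some classical associative memories even reach the sphere-packing bound of coding theory [5].

Most quantum versions change the spins or their dynamics and keep the patterns unentangled [6–8]. Another approach allows the memory to be a freely designed quantum channel [9, 10]. It admits quantum patterns, but does not ask that retrieval come from relaxation in an energy landscape.

Hu, Agarwal and Martin [11] recently proposed a learning rule for entangled patterns: expand the projector onto each memory in Pauli operators and keep the terms of one order. For singlet coverings at fixed order, they estimated how many memories have an energy expectation that is stable against two-spin perturbations. They suggested that the capacity approaches the Hilbert-space dimension as the order grows. They also asked whether random graph states can be stored, and how dissipation would retrieve a memory.

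Random graph states force the order to be large. They have no low-weight stabilizers, so no few-body Hamiltonian has one as its unique ground state [12]. Parameter counting gives a similar obstruction for Haar-random states below order $0.189N$ [13]. We therefore take the order to be $\kappa N$.

In this regime we answer both questions and determine the exponential growth rate $C$ of the capacity, for independent random memories and depolarized cues.

* Below $C$, the truncated-projector Hamiltonian, coupled to an idealized cold bath through single spins, undoes the noise (Theorem 1).
* Above $C$, every Hamiltonian of the same order fails with this bath, provided the bath cannot resolve the bulk of its spectrum (Theorem 2).
* For Pauli-invariant ensembles and additive covariant rules, the failure extends to arbitrary quantum protocols of subexponential energy resolution (Theorem 3).
* At an order below $3N/4$, the exponent reaches the limit set by information theory (Proposition 4).

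Random quantum codes were known to reach that limit with decoders constructed from the code [14, 15]. Here the decoder is relaxation under a Hebbian Hamiltonian. The closest classical idea is statistical decoding, which locates errors by summing many low-weight parity checks [16]. The threshold $\kappa_*$ is the first zero of a Krawtchouk polynomial, familiar from linear-programming bounds [17]. The main new ingredient of the converses is a bound on how strongly *any* operator of a given order can act on a noisy entangled state (Lemma 3).

## II. Method and Model

Let $N$ be even, $D=2^N$ and $\tau=\operatorname{tr}/D$. Logarithms are to base 2, and $\psi$ denotes $|\psi\rangle\langle\psi|$. The letters $P,E$ denote Pauli strings, $|P|$ is the weight, and $EPE=\chi_P(E)P$. An operator is *$k$-local* if it is a combination of strings of weight at most $k$.

We fix $0<\kappa<1$, $0<\delta<1/2$ and $R>0$, and set
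$$k=2\lfloor\kappa N/2\rfloor,\qquad K=\lceil 2^{RN}\rceil .$$
All statements are for large $N$. The constant $c>0$ and those hidden in $O(\cdot)$ depend only on the fixed parameters.

### A. Memories and Cues

The memories $\psi_1,\dots,\psi_K$ are drawn independently from one of three ensembles:

1. Haar-random states.
2. Graph states $\prod_{(ij)\in G}CZ_{ij}|+\rangle^{\otimes N}$, with $G$ a uniformly random graph.
3. Products of singlets on a uniformly random perfect matching.

We call the first two *generic*. Multiplying each memory by an independent uniform Pauli string makes an ensemble *Pauli invariant*. This leaves the Haar ensemble unchanged and turns singlets into random Bell pairs. Unless stated otherwise, results hold with or without this randomization.

In all cases
$$\bar\psi:=\mathbb E\psi\preceq N^2/D. \tag{1}$$
For invariant ensembles, $\bar\psi=1/D$. For graph states, $D\bar\psi$ is the identity except for an all-ones block on the $N+1$ bit strings of weight at most one. For singlets, Schur's lemma makes $\bar\psi$ maximally mixed on the spin-zero sector, whose dimension is at least $D/N^2$.

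The cue is
$$\rho=\mathcal D_\delta(\psi)=\sum_Ep_\delta(E)E\psi E,\qquad p_\delta(E)=(\delta/3)^{|E|}(1-\delta)^{N-|E|}.$$
A retrieval channel $\mathcal R$ has fidelity $F=K^{-1}\sum_\mu\operatorname{tr}[\psi_\mu\mathcal R(\rho_\mu)]$.

Each error has a *level* $x(E)$, binomially distributed with parameters $(n,u)$:

* For generic memories, $x=|E|$, $n=N$ and $u=\delta$.
* For dimers, $x$ counts the pairs on which the two factors of $E$ differ, $n=N/2$ and $u=2\delta-4\delta^2/3$.

Generic memories satisfy $\mathbb E\langle P\rangle_\psi^2\le2/D$ for $P\ne I$ (Appendix A). Consequently, in every ensemble and for every fixed $P$,
$$\mathbb E\operatorname{tr}(\psi P\rho P)\le(1-u)^n+2/D. \tag{2}$$
In particular, an unrepaired cue has exponentially small fidelity.

### B. Hamiltonian and Bath

The truncated-projector Hamiltonian is
$$H_k=-\sum_{\mu=1}^Kh_k(\psi_\mu),\qquad h_k(\psi)=\sum_{|P|=k}\langle P\rangle_\psi P .$$
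For singlets this is $2^NH^q_{k/2}$ in the notation of Ref. [11]. For any Hamiltonian, $w(H)=\tau(H^2)^{1/2}$ measures the width of the density of states.

A *filter* is a smooth function $g:\mathbb R\to[0,1]$ with compact support in $(0,\infty)$. Write $g(\omega)=\int\hat g(y)e^{-iy\omega}dy$ and $\tilde H=\operatorname{arsinh}H$. For each of the $3N$ single-spin Pauli operators $\sigma_a$, define
$$J_a=\int\hat g(y)\,e^{iy\tilde H}\sigma_ae^{-iy\tilde H}\,dy .$$
The dynamics is generated by
$$\mathcal L_H(\rho)=-i[H,\rho]+\sum_a\Big(J_a\rho J_a^\dagger-\tfrac12\{J_a^\dagger J_a,\rho\}\Big).$$

These are the filtered jump operators of Refs. [18], applied to $\tilde H$. They only lower the energy. The arsinh makes the bath respond to relative changes of large energies, which is needed because the energies span an exponential range. Energies much smaller than 1 are not resolved. The bath depends on the memories only through $H$.

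### C. Capacity Exponent

Put
$$s(x)=-x\log x-(1-x)\log(1-x)+x\log3,\qquad \kappa_*(u)=\tfrac14\big(\sqrt{3(1-u)}-\sqrt u\big)^2 .$$
For $\kappa\le\kappa_*(u)$, let $r=r(u)$ be the larger root of
$$3(1-u)r^2-(3-4\kappa-2u)r+u=0, \tag{3}$$
and define
$$\Phi(\kappa,u)=4+2u\log r-2\kappa\log(1-r)-2(1-\kappa)\log(1+3r)-s(\kappa). \tag{4}$$
For $\kappa\ge\kappa_*(u)$, put $\Phi=2-s(u)$. The two definitions agree at $\kappa_*$ (Appendix A). Finally, let
$$\Gamma(u)=\begin{cases}\Phi(\kappa,u)-1&\text{for generic memories},\\ \Phi(\kappa,u)/2&\text{for dimers},\end{cases}\qquad\quad C=\max\{0,\Gamma(u)\}.$$

As $\delta\to0$ with $\kappa<3/4$, $\Gamma$ tends to $s(\kappa)-1$ for generic memories and to $s(\kappa)/2$ for dimers. The first is positive exactly when $\kappa>0.1892\ldots$, and both tend to 1 as $\kappa\to3/4$.

## III. Dissipative Retrieval

In this section we show that the bath runs the noise backwards. Let $\delta(t)=\delta e^{-t}$ for generic memories. For dimers, let $\delta(t)\le\delta$ be the error rate at which the level density is $ue^{-2t}$.

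**Theorem 1.** *Let $\kappa<\kappa_*(u)$ and $R<C$. There are a filter and a normalization $\Omega$, both independent of the memories, such that $H=H_k/\Omega$ has $\mathbb E\,w(H)\le2^{-cN}$ and, for every $\mu$ and $t\ge0$,*
$$\mathbb E\,\big\|e^{t\mathcal L_H}(\rho_\mu)-\mathcal D_{\delta(t)}(\psi_\mu)\big\|_1\le(1+t)2^{-cN}.$$
*Hence $\mathbb EF\ge1-Ne^{-t}-(1+t)2^{-cN}$. For generic memories, the same bounds hold with $|\psi_\mu\rangle$ replaced by $K^{-1/2}\sum_\mu|\psi_\mu\rangle|\mu\rangle$, where the second factor is an untouched reference system.*

Retrieval thus takes time $O(\log N)$, and the memory is then held for an exponentially long time. Generic memories are retrieved coherently. If $\kappa\ge\kappa_*$, every $R<C$ is still attained, by using the term of order slightly below $\kappa_*N$.

The qualitative picture is as follows. Around each memory, the states $E|\psi\rangle$ are approximate eigenstates whose binding energy falls geometrically with the level. The other memories broaden all of these levels by about the same amount. The bath can follow the levels down as long as the level of the cue stands out from the broadening.

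To make this precise, let $j=kn/N$, and let $Q_j(x)$ be the coefficient of $z^j$ in $(1+3z)^{n-x}(1-z)^x$. Put $\varepsilon_x=Q_j(x)$ for dimers and $\varepsilon_x=Q_j(x)/D$ for generic memories. Let $B=\mathbb E\,w(h_k(\psi))^2$.

**Lemma 1.** *Let $\kappa<\kappa_*(u_0)$, where $u_0<1/2$ for generic memories and $u_0<3/4$ for dimers. Uniformly in $x\le u_0n$,*
$$\varepsilon_x>0,\qquad \varepsilon_{x+1}/\varepsilon_x=r(x/n)+o(1),\qquad \varepsilon_x^2/B=2^{N\Gamma(x/n)+o(N)}.$$
*Here $0<r<1$, $\Gamma$ is decreasing, and $B=2^{N\Gamma(0)+o(N)}$. For each $E$ of level $x\le u_0n$, the vector $(h_k(\psi)-\varepsilon_x)E|\psi\rangle$ vanishes for dimers and has mean squared norm $O(B)$ for generic memories.*

The proof is in Appendix A. The next lemma says that the bath acts classically on approximate eigenstates.

**Lemma 2.** *Let $|\phi\rangle$ have norm at most 1, possibly including a reference system. For real numbers $e_0,e_a$, put*
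$$\eta_0=\|(H-e_0)|\phi\rangle\|,\qquad \eta_a=\|(H-e_a)\sigma_a|\phi\rangle\|,\qquad g_a=g(\operatorname{arsinh}e_0-\operatorname{arsinh}e_a).$$
*Then*
$$\Big\|\mathcal L_H(\phi)-\sum_ag_a^2(\sigma_a\phi\sigma_a-\phi)\Big\|_1\le O(1)\sum_a(\eta_0+\eta_a).$$

*Proof.* Since arsinh is 1-Lipschitz, $e^{iy\tilde H}$ acts on $|\phi\rangle$ as the phase $e^{iy\operatorname{arsinh}e_0}$, up to an error $|y|\eta_0$. The analogous statement holds for $\sigma_a|\phi\rangle$. Integrating against $\hat g$ gives
$$J_a|\phi\rangle\approx g_a\sigma_a|\phi\rangle,\qquad J_a^\dagger\sigma_a|\phi\rangle\approx g_a|\phi\rangle,$$
each with error at most $(\eta_0+\eta_a)\int|y\hat g|$. Also $\|J_a\|\le\int|\hat g|$ and $\|[H,\phi]\|_1\le2\eta_0$. Substitution into $\mathcal L_H$ proves the claim. ∎

*Proof of Theorem 1.* Choose $u_0>u$ so that Lemma 1 applies and $\theta:=(\Gamma(u_0)-R)/4>0$. Set $\Omega=2^{\theta N}\sqrt{KB}$. The energies $-\varepsilon_x/\Omega$ with $x\le u_0n$ then have magnitude at least $2^{\theta N-o(N)}$.

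Choose $g=1$ on a neighborhood of $\{-\ln r(\xi):0\le\xi\le u_0\}$. With these energies in Lemma 2, $g_a=1$ if $\sigma_a$ lowers the level, and $g_a=0$ otherwise.

Let $V=\sum_{\nu\ne\mu}h_k(\psi_\nu)$. By Eq. (1), $\tau[(\mathbb Eh_k)^2]\le D\operatorname{tr}\bar\psi^2\le N^2$. Since $K\le B$, independence gives
$$\mathbb E\,\tau(V^2)\le KB+K^2N^2\le2N^2KB. \tag{5}$$
The same bound holds for $H_k$, which proves the claim about $w(H)$.

Consider the Markov chain on errors that applies each level-lowering $\sigma_a$ at rate 1. It removes each generic error at rate 1 and each excited dimer at rate 2. Started from $p_\delta$, it therefore produces the state $\mathcal D_{\delta(t)}(\psi_\mu)$.

Discard the initial errors of level above $u_0n-1$, which have probability at most $2^{-cN}$. Let $q_t$ be the remaining distribution at time $t$, and put $\rho(t)=\sum_Eq_t(E)E\psi_\mu E$. Then $\rho(t)\preceq\mathcal D_{\delta(t)}(\psi_\mu)$. Since $V$ is independent of $\psi_\mu$, Eqs. (1) and (5) give, for $\sigma\in\{I,\sigma_a\}$,
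$$\mathbb E\sum_Eq_t(E)\|V\sigma E|\psi_\mu\rangle\|^2\le\mathbb E\operatorname{tr}\big[V^2\sigma\mathcal D_{\delta(t)}(\bar\psi)\sigma\big]\le2N^4KB.$$

Combine this with Lemma 1, and apply Lemma 2 to each $E|\psi_\mu\rangle$. The errors $\eta_0,\eta_a$ have mean square $O(N^42^{-2\theta N})$, so
$$\mathbb E\|\mathcal L_H(\rho(t))-\dot\rho(t)\|_1=O(N^32^{-\theta N}).$$
Channels contract the trace norm, so Duhamel's formula proves the theorem.

For generic memories, the chain and the energies do not depend on $\mu$. The same proof then applies to the state entangled with the reference, whose squared errors are averages over $\mu$. ∎

## IV. Limits on Storage Capacity

We now show that the exponent $C$ does not come from our choice of couplings. For small $\epsilon>0$, define the typical part of the cue by
$$\tilde\rho_\psi=\sum_{E:\,|x(E)/n-u|\le\epsilon}p_\delta(E)E\psi E .$$

**Lemma 3.** *For every $\gamma>0$ there is $\epsilon>0$ such that, with probability at least $1-2^{-cN}$ over $\psi$, every $k$-local operator $h$ satisfies*
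$$\operatorname{tr}(h^\dagger h\,\tilde\rho_\psi)\le2^{N(C+\gamma)}\,\tau(h^\dagger h). \tag{6}$$

The operator $h$ may depend on $\psi$ in any way. The proof is in Appendix B.

When $R>C$, we take $\gamma=(R-C)/2$. We put $\rho'_\psi=\tilde\rho_\psi$ if Eq. (6) holds for all $h$, and $\rho'_\psi=0$ otherwise. Then $\mathbb E\|\rho-\rho'_\psi\|_1\le2^{-cN}$. The map $\psi\mapsto\rho'_\psi$ commutes with Pauli conjugation, because conjugation preserves locality.

We will use the matrix Chernoff inequality [19, Theorem 5.1.1]. If $0\preceq X_\mu\preceq L$ are independent $d\times d$ matrices, then
$$\Pr\Big[\big\|\textstyle\sum X_\mu\big\|\ge y\Big]\le d\,2^{-y/L}\qquad\text{for }y\ge6\big\|\sum\mathbb EX_\mu\big\|. \tag{7}$$

### A. Arbitrary Hamiltonians

**Theorem 2.** *Let $R>C$, and fix a filter. With probability at least $1-2^{-cN}$ over the memories, every $k$-local Hamiltonian $H$ and every $t\ge0$ satisfy*
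$$\frac1K\sum_\mu\|e^{t\mathcal L_H}(\rho_\mu)-\rho_\mu\|_1\le O(N^2)\,t\,w(H)+2^{-cN}.$$

The Hamiltonian may be optimized with full knowledge of the memories. If its width is exponentially small, as in Theorem 1, the cues do not move for an exponentially long time.

*Proof.* Let $X_\mu$ be the matrix with entries $\operatorname{tr}(PP'\rho'_{\psi_\mu})$, for $|P|,|P'|\le k$. It is positive. Lemma 3 gives $\|X_\mu\|\le2^{N(C+\gamma)}$, and Eq. (1) gives $\mathbb EX_\mu\preceq N^2$. By Eq. (7), with the stated probability,
$$\frac1K\sum_\mu\operatorname{tr}(H^2\rho'_{\psi_\mu})\le6N^2w(H)^2\quad\text{for all $k$-local }H.$$
This also applies to $\sigma_aH\sigma_a$.

Apply Lemma 2 to a purification of $\rho'_{\psi_\mu}$, with all energies zero. Since $g(0)=0$, the average of $\|\mathcal L_H(\rho'_{\psi_\mu})\|_1$ is $O(N^2)w(H)$. Now use $\|e^{t\mathcal L_H}(\rho')-\rho'\|_1\le t\|\mathcal L_H(\rho')\|_1$. By Markov's inequality, replacing $\rho'_{\psi_\mu}$ by $\rho_\mu$ costs at most $2^{-cN}$ on average, except with exponentially small probability. ∎

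### B. Arbitrary Retrieval Protocols

Theorem 2 leaves open whether a finer probe could extract the memory. For Hebbian rules we can exclude this.

An *additive covariant rule* is $H=-\sum_\mu h(\psi_\mu)$, where $h(\psi)$ is Hermitian, traceless and $k$-local, and $h(P\psi P)=Ph(\psi)P$. It need not be linear in $\psi$. The truncated projector is an example.

A *protocol of duration $T$* is either $e^{T\mathcal L_H}$ or a quantum circuit on the spins and any number of ancillas. The circuit may use unlimited operations that do not depend on the memories. It may also use evolutions $e^{-iHt_i}$, possibly controlled, with $\sum|t_i|\le T$.

**Theorem 3.** *Let $R>C$, and let the ensemble be Pauli invariant. Take any additive covariant rule with $W^2=\mathbb E\,w(H)^2<\infty$. Every protocol of duration $T$ has*
$$\mathbb EF\le(1+TW)\,2^{-cN}.$$

Retrieval above $C$ therefore requires resolving an exponentially small fraction of the spectral width. Below $C$, Theorem 1 needs only $TW\ll1$.

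*Proof.* Covariance gives $\mathbb Eh=0$, so $W^2=K\,\mathbb E\,w(h)^2$. Write $\psi=\psi_1$ and $h=h(\psi)$, and let $H'=H+h$ be the Hamiltonian of the other memories.

Let $\mathcal E$ be any channel that depends only on $H'$. We may replace $\psi$ by a uniformly random Pauli conjugate. This replaces $\mathcal E$ by its Pauli twirl $\sum_Pq_PP(\cdot)P$, with probabilities $q_P$ independent of $\psi$. Since $PhP$ is $k$-local, Lemma 3 gives
$$\mathbb E\operatorname{tr}[h^2\mathcal E(\rho'_\psi)]=\mathbb E\sum_Pq_P\operatorname{tr}[(PhP)^2\rho'_\psi]\le2^{-\gamma N}W^2 .$$

By Lemma 5 of Appendix C, running the protocol with $H'$ in place of $H$ changes the output by $O(NTW2^{-\gamma N/2})+2^{-cN}$ in expected trace norm. With $H'$, the whole protocol is a channel independent of $\psi$. Twirling again and using Eq. (2) shows that its expected fidelity is exponentially small. ∎

### C. Holevo Limit and Single-Spin Readout

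Let $C_*$ be the value of $C$ for $\kappa\ge\kappa_*$. It equals $\max\{0,1-s(\delta)\}$ for generic memories and $1-s(u)/2$ for dimers. The following bounds use standard arguments [20, 21], which we include for completeness.

**Proposition 4.** *(a) If $R>C_*$, then $\mathbb E\sup F\le2^{-cN}$, where the supremum is over all channels, including those chosen after the memories.*

*(b) Consider channels that measure the spins one at a time, possibly adaptively, and then prepare a state. For these, the same conclusion holds for $R>1/2$ with dimers, and for every $R>0$ with Haar-random memories.*

*Proof.* Averaging over subcollections shows that $\mathbb E\sup F$ does not increase with $K$, so assume $K\le D$. By Eqs. (1) and (7), $\|\sum\psi_\mu\|\le6N^2$ except with negligible probability.

(a) The operators $A_\mu=\mathcal R^*(\psi_\mu)$ satisfy $0\preceq A_\mu\preceq1$ and $\sum\operatorname{tr}A_\mu\le6N^2D$. Cauchy–Schwarz gives
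$$F\le2^{-cN}+\Big(\frac{6N^2D}{K}\cdot\frac1K\sum_\mu\operatorname{tr}\tilde\rho_{\psi_\mu}^2\Big)^{1/2}.$$
Typical errors, or typical Bell patterns for dimers, each have probability at most $2^{-n(s(u)-O(\epsilon))}$. Hence $\mathbb E\operatorname{tr}\tilde\rho_\psi^2\le2^{-n(s(u)-O(\epsilon))}+2/D$. Taking $\epsilon$ small proves (a).

(b) The measurement can be refined to multiples of product-state projectors, whose traces sum to $D$. Thus $F\le6N^2D\beta/K$, where $\beta$ bounds the squared overlap of a memory with a product state. Depolarization cannot increase this overlap. For dimers, $\beta=2^{-N/2}$. A Haar-random state has $\beta\le8N^2/D$ with probability at least $1-e^{-N^2}$ [22]. ∎

For example, take $\delta=0.05$. Graph states and Haar-random states reach the optimal exponent $0.634$ at order $0.536N$. Singlet coverings reach the optimal exponent $0.694$ at order $0.446N$. For Haar-random states and dimers, this is exponentially more than any classical network can retrieve from single-spin measurements of the cue.

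## V. Discussion

At extensive order, the truncated-projector rule gives a working associative memory for random graph states, dimer coverings and Haar-random states. Single-spin relaxation retrieves memories up to the exponent $C$, and $C$ reaches the information-theoretic optimum at order $\kappa_*N$. As the noise vanishes, the attainable exponent tends to 1. This proves, at the level of exponents, the approach to the Hilbert-space limit suggested in Ref. [11].

The result has limits. The Hamiltonian has exponentially many high-weight terms, and we do not claim an efficient implementation of it or of the bath. The guarantees concern typical memories and typical errors. We show that the memories are long-lived attractors, and make no claim that they are ground states.

Two cases of the converse remain open. Theorem 3 does not cover singlets or graph states without Pauli randomization, although Theorem 2 and Proposition 4(a) do. Also, for $C<R<C_*$, neither converse excludes a non-additive Hamiltonian together with a bath that resolves the bulk of its spectrum.

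## Appendix A: Energy Levels of a Single Memory

### 1. Krawtchouk Asymptotics

Let $r'\le r$ be the roots of Eq. (3). They are real for $\kappa\le\kappa_*(u)$, coincide at $\kappa_*$, and satisfy
$$rr'=\frac{u}{3(1-u)},\qquad(1-r)(1-r')=\frac{4\kappa}{3(1-u)},\qquad(1+3r)(1+3r')=\frac{4(1-\kappa)}{1-u}. \tag{A1}$$
In particular, $0\le r'\le r<1$. Setting $r=r'$ in Eq. (A1) and substituting into Eq. (4) gives $\Phi=2-s(u)$.

Equation (3) says that the right side of Eq. (4) is stationary in $r$. Since $r(0)=1-4\kappa/3$ gives $\Phi(\kappa,0)=s(\kappa)$, we have
$$\Phi(\kappa,u)=s(\kappa)+2\int_0^u\log r(\xi)\,d\xi. \tag{A2}$$

The Krawtchouk polynomials obey
$$3(n-x)Q_j(x+1)=(3n-4j-2x)Q_j(x)-xQ_j(x-1).$$
With $\xi=x/n$, each ratio $Q_j(x+1)/Q_j(x)$ is therefore obtained from the preceding one, up to $O(1/n)$, by the map
$$y\mapsto\frac{3-4\kappa-2\xi-\xi/y}{3(1-\xi)} .$$
This map fixes $r(\xi)$, and its derivative there is $r'/r$. On $[0,u_0]$, the derivative is bounded away from 1 and $r$ is Lipschitz.

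The first ratio is $r(0)+O(1/n)$. By induction, all the ratios are $r(x/n)+O(1/n)$. Since $Q_j(0)=3^j\binom nj$, Eq. (A2) gives
$$Q_j(x)^2/Q_j(0)=2^{n\Phi(\kappa,x/n)+o(n)}.$$
To prove Lemma 1, it remains to compute $B$ and bound the eigenvector error. Pauli randomization affects neither.

### 2. Dimers

The operator $h_k$ is the $j$th elementary symmetric polynomial in the $n$ commuting operators $-\boldsymbol\sigma_i\cdot\boldsymbol\sigma_{i'}$. Each of these equals $3$ on a singlet and $-1$ on a triplet. Thus $E|\psi\rangle$ has eigenvalue $Q_j(x)$, and $B=Q_j(0)$.

### 3. Haar-Random States

Put $\alpha_P=\chi_P(E)$ for $|P|=k$, and $\alpha_P=0$ otherwise. Then
$$\sum\alpha_P=Q_k(|E|),\qquad \sum\alpha_P^2=b:=Q_k(0),\qquad Eh_kE=\sum\alpha_P\langle P\rangle P.$$
For $P,P'\ne I$, the second and third Haar moments give
$$\mathbb E\langle P\rangle^2=\frac1{D+1},\qquad\mathbb E\langle P\rangle\langle P'\rangle\langle PP'\rangle=\frac{1+\chi_P(P')+D\delta_{PP'}}{(D+1)(D+2)} .$$
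The matrix $(\chi_P(P'))$ has norm $D$. Hence $B=b/(D+1)$ and
$$\mathbb E\Big\|\Big(Eh_kE-\frac{Q_k(|E|)}{D+1}\Big)|\psi\rangle\Big\|^2\le\frac{2b}D .$$
Changing the denominator $D+1$ to $D$ changes the vector by at most $b/D^2\le\sqrt b/D$.

### 4. Graph States

Write $P=(a_1,a_2)\in\mathbb F_2^{2N}$ for its $X$ and $Z$ parts. Up to signs, the stabilizer is $\mathcal S=\{(a,Ga)\}$, where $G$ is the adjacency matrix. The state $E|\psi\rangle$ is an exact eigenvector of $h_k$, with eigenvalue $\sum_{P\in\mathcal S}\alpha_P$.

A nonidentity string can lie in $\mathcal S$ only if $a_1\ne0$ and $a_1\cdot a_2=0$. It then does so with probability $2/D$. Counting these strings gives $B=(1-3^{-k})b/D$.

Two such strings with different $X$ parts both lie in $\mathcal S$ with probability $8/D^2$ if they commute, and never otherwise. On these strings, the covariance of the membership indicators is therefore
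$$\frac2D\delta_{PP'}+\frac4{D^2}\chi_P(P')-\frac8{D^2}\delta_{a_1a_1'} .$$
The last matrix is negative semidefinite, so the eigenvalue has variance at most $6b/D$.

Since $k$ is even, $(-1)^{a_1\cdot a_2}=\chi_P(Y^{\otimes N})$ on strings of weight $k$. The mean eigenvalue is thus
$$\frac{Q_k(|E|)}D+\frac{Q_k(|EY^{\otimes N}|)}D-\frac2D\sum_{P:\,a_1=0}\alpha_P .$$
The last term is at most $2\sqrt{b/D}$ in magnitude, by Cauchy–Schwarz. For the middle term, $|EY^{\otimes N}|\ge N/2$, and there are at least $D$ strings of each such weight. Parseval's identity $\sum_{E'}Q_k(|E'|)^2=D^2b$ then bounds it by $\sqrt{b/D}$. This completes the proof of Lemma 1. ∎

## Appendix B: Action of Local Operators on a Cue

To prove Lemma 3, we must bound the norm of
$$M_\psi=\big(\operatorname{tr}PP'\tilde\rho_\psi\big)_{|P|,|P'|\le k}.$$

### 1. A Single-Site Inequality

This step is a four-letter analogue of the uncertainty inequalities for low-degree polynomials in Refs. [23].

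Let $G_v$ be the $4\times4$ matrix with unit diagonal and off-diagonal entries $\lambda=1-4v/3$. It is the Gram matrix of the characters $\chi_P$ under the one-site distribution $p_v$. Let $d(u\|v)$ be the binary relative entropy. We claim that there are $v\le3/4$, $\zeta\le1$ and $\Lambda$ such that
$$G_v\preceq\Lambda\operatorname{diag}(1,\zeta^{-1},\zeta^{-1},\zeta^{-1}),\qquad d(u\|v)+\log\Lambda-\kappa\log\zeta=\Phi. \tag{B1}$$

For $\kappa\ge\kappa_*$, take $v=3/4$ and $\zeta=\Lambda=1$. Otherwise put
$$z=\frac{1-r}{1+3r},\quad z'=\frac{1-r'}{1+3r'},\quad\zeta=\frac z{z'},\quad\frac v{3(1-v)}=\frac{r'}r,\quad\Lambda=(1-v)(1+3z)(1+3r').$$
The character transform sends $(1,z,z,z)$ to $(1+3z)(1,r,r,r)$. Multiplying by $p_v$ and transforming back gives
$$G_v(1,z,z,z)^T=\Lambda(1,z',z',z')^T.$$
This is a positive eigenvector of $\operatorname{diag}(1,\zeta,\zeta,\zeta)G_v$, whose entries are positive. By the Perron–Frobenius theorem, $\Lambda$ is the largest eigenvalue, which proves the inequality.

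The identity follows by substitution, because Eq. (A1) gives
$$d(u\|v)=\log\frac{1-u}{1-v}+2u\log r,\qquad\Lambda=\frac{16(1-v)(1-\kappa)}{(1-u)(1+3r)^2},\qquad\zeta=\frac{3(1-\kappa)z^2}{\kappa}.$$

We will also use that, on typical patterns of $n$ sites,
$$p_u\le2^{n(d(u\|v)+O(\epsilon))}p_v. \tag{B2}$$

### 2. Dimers

By Eq. (B2), we may replace $\tilde\rho_\psi$ by a product of Bell-diagonal states with excitation probability $v$, at the cost of the prefactor there. The matrix $(\operatorname{tr}PP'\rho)$ over all strings is then a tensor power of a $16\times16$ matrix.

That matrix has four blocks, one for each coset of $\{II,XX,YY,ZZ\}$. Each block equals $G_v$ up to conjugation by phases. The weights of the strings are $(0,2,2,2)$ in one block and $(1,1,2,2)$ in the others.

We claim that each block is at most $\Lambda\operatorname{diag}(\zeta^{-|P|/2})$. This is immediate if $\lambda=0$, and for the first block it is Eq. (B1). For $\lambda>0$ and $0<T_i\le1$, the inequality $G_v\preceq\Lambda\operatorname{diag}(1/T_i)$ is equivalent to
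$$\sum_if(T_i)\le1,\qquad f(T)=\frac{\lambda T}{\Lambda-(1-\lambda)T}.$$
The power series of $f$ has nonnegative coefficients, so $2f(\sqrt\zeta)\le f(1)+f(\zeta)$. This proves the claim for the other blocks.

Take tensor products and use $|P|/2\le\kappa n$. We obtain $\|M_\psi\|\le2^{n(\Phi+O(\epsilon))}$, as required.

### 3. Haar-Random States

For $|P|\le k$, let $|m_P\rangle$ be the vector with entries $\sqrt{p_\delta(E)}\chi_P(E)$, indexed by the typical errors. Put $|m_P\rangle=0$ for $|P|>k$. Then $\|m_P\|\le1$ and, for both generic ensembles,
$$(M_\psi)_{PP'}=\langle m_P|m_{P'}\rangle\langle PP'\rangle_\psi .$$
Equations (B1) and (B2) bound the Gram matrix of the $m_P$, so
$$L_0:=\Big\|\sum_P|m_P\rangle\langle m_P|\Big\|\le2^{N(\Phi+O(\epsilon))}.$$
It suffices to show, for any $\gamma>0$, that with exponentially high probability
$$\|M_\psi\|\le2^{O(\gamma)N}\max\{1,L_0/D\}. \tag{B3}$$

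For a Haar-random state, write $|\psi\rangle=|\phi\rangle/\|\phi\|$, where $|\phi\rangle$ is Gaussian with covariance $1/D$. Then $\|\phi\|^2M_\psi=X^\dagger X$, where
$$X=\sum_{|P|\le k}\big(P|\phi\rangle\otimes|m_P\rangle\big)\langle P| .$$
We have $\mathbb EX^\dagger X\preceq1$ and $\|\mathbb EXX^\dagger\|=L_0/D$.

A $d_1\times d_2$ Gaussian matrix series for which both variances have norm at most $\beta$ satisfies $\Pr[\|X\|\ge y]\le(d_1+d_2)e^{-y^2/2\beta}$ [19, Theorem 4.1.1]. Here $d_1,d_2\le8^N$, and $\|\phi\|^2\ge1/2$ except with exponentially small probability. This proves Eq. (B3).

### 4. Graph States

For $Y\subset\mathbb F_2^{2N}$, let $A_Y=\sum_{P\in Y}|m_P\rangle\langle m_P|$. For a subspace $V$, define its *load* by
$$L(V)=\max\big\{1,\ \|A_Y\|:\ Y\text{ a coset of }V\big\}.$$
The vectors $P|\psi\rangle$ agree up to phases within a coset of $\mathcal S$, and are orthogonal between cosets. Hence $\|M_\psi\|\le L(\mathcal S)$.

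The cosets are not independent samples, so Eq. (7) does not apply. We instead use a matrix potential, in the spirit of the potential method for list decoding [24].

**Lemma 4.** *Fix $\gamma>0$. Let $V_0\supset\dots\supset V_l$ be a random chain of subspaces, with $1\le l\le N$ and $V_0$ deterministic. Suppose the first $i$ steps determine a subspace $U_i\subsetneq V_i$. Suppose also that, given those steps, $V_{i+1}$ is the kernel of a uniform nonzero linear functional on $V_i$ that vanishes on $U_i$. Then, with probability at least $1-2^{-3N}$,*
$$L(V_l)\le2^{\gamma N}\max\Big\{2^{-l}L(V_0),\ \max_{i<l}L(U_i)\Big\}.$$

*Proof.* Fix an even integer $m\ge\max\{4,8/\gamma\}$. Let $\varphi_i=\sum_Y\operatorname{tr}A_Y^m$, summed over the cosets of $V_i$.

One step splits $A=A_Y$ into $(A\pm A')/2$, where $A'$ is a signed sum and $-A\preceq A'\preceq A$. Jensen's inequality in an eigenbasis of $A'$ gives
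$$\operatorname{tr}A'^m\le\operatorname{tr}(A^{m-2}A'^2).$$
Average over all functionals that vanish on $U_i$, including zero. The average of $A'^2$ is $\sum_{Y'}A_{Y'}^2\preceq L(U_i)A$, where $Y'$ runs over the cosets of $U_i$ in $Y$. At least half of the functionals are nonzero, so
$$\mathbb E\operatorname{tr}A'^m\le2L(U_i)\operatorname{tr}A^{m-1}.$$

The triangle inequality in the Schatten norm gives $\operatorname{tr}(A\pm A')^m\le2\operatorname{tr}A^m+O(1)\operatorname{tr}A'^m$. We also use the scalar inequality $ya^{m-1}\le a^m+y^{m-1}a$ for $a,y\ge0$, and $\sum_Y\operatorname{tr}A_Y\le4^N$. On the event $L(U_i)\le L$, with $L\ge1$, these give
$$\mathbb E[\varphi_{i+1}\mid\text{first $i$ steps}]\le2^{-m}\big(5\varphi_i+O(4^N)L^m\big).$$

Since $\varphi_0\le4^NL(V_0)^m$, iteration yields
$$\mathbb E\Big[\varphi_l\,\mathbf 1\Big\{\max_{i<l}L(U_i)\le L\Big\}\Big]\le O(20^N)\max\{2^{-l}L(V_0),L\}^m .$$
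Markov's inequality and a union bound over $L=1,2,4,\dots,4^N$ finish the proof. ∎

Choose a uniform flag of isotropic subspaces $0=\mathcal S_0\subset\dots\subset\mathcal S_N$ for the commutation form. Let $l=N-\lceil3\gamma N\rceil$, with $\gamma$ small. We apply Lemma 4 in both directions.

First take $V_i=\mathcal S_i^\perp$ and $U_i=\mathcal S_i$. The form is nondegenerate on $V_i/U_i$, so the next generator defines a uniform nonzero functional on it. This gives
$$L(\mathcal S_N)\le L(\mathcal S_l^\perp)\le2^{\gamma N}\max\{2^{-l}L_0,\ L(\mathcal S_l)\}.$$
Next condition on $\mathcal S_N$, and take $V_i=\mathcal S_{N-i}$ and $U_i=0$. This gives
$$L(\mathcal S_l)\le2^{\gamma N}\max\{2^{-3\gamma N}L(\mathcal S_N),\ 1\}.$$

Substitute the second inequality into the first. The term $2^{-\gamma N}L(\mathcal S_N)$ cannot attain the resulting maximum. Therefore $L(\mathcal S_N)\le2^{5\gamma N}\max\{1,L_0/D\}$, except with probability $2\cdot2^{-3N}$.

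There are $\prod_{i=1}^N(2^i+1)$ maximal isotropic subspaces, and $2^{N(N-1)/2}$ of them come from graphs. This is a fraction of at least $2^{-N}/3$. Conditioning on that event leaves a failure probability below $2^{-N}$. This proves Eq. (B3) and Lemma 3. ∎

## Appendix C: Removing One Memory from a Protocol

The following is a version of the hybrid argument of Refs. [25].

**Lemma 5.** *Let $H$, $H'$ and a subnormalized state $\rho$ be jointly random, and put $\Delta=H-H'$. Suppose that $\mathbb E\operatorname{tr}[\Delta^2\mathcal E(\rho)]\le\eta^2$ for every channel $\mathcal E$ on the spins that depends only on $H'$. Then the outputs of a protocol of duration $T$, run on $\rho$ with $H$ and with $H'$, differ by $O(NT\eta)$ in expected trace norm.*

*Proof.* Let $|\phi\rangle$ be a purification of any state obtained from $\rho$ by operations that depend only on $H'$. Duhamel's formula and the hypothesis give
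$$\mathbb E\|(e^{-iHt}-e^{-iH't})|\phi\rangle\|\le|t|\eta . \tag{C1}$$
The same holds for controlled evolutions. For a circuit, replace the evolutions one at a time, so that only $H'$ has acted before the one being replaced. The errors sum to at most $2T\eta$.

For the bath, put $f_y(x)=e^{iy\operatorname{arsinh}x}$. Both $f_y'$ and $f_y''$ have $L^2$ norm $O(1+y^2)$. By Plancherel and Cauchy–Schwarz, $f_y'(x)=\int\omega_y(t)e^{itx}dt$ with $\int|\omega_y|=O(1+y^2)$. Hence
$$f_y(H)-f_y(H')=\int\omega_y(t)\frac{e^{itH}-e^{itH'}}{it}\,dt ,$$
and Eq. (C1) gives $\mathbb E\|(f_y(H)-f_y(H'))|\phi\rangle\|=O(1+y^2)\eta$.

The operators $J_a$ and $J_a^\dagger J_a$ are integrals, against rapidly decaying weights, of products of Pauli operators and unitaries $f_y(H)$. Telescope each product so that the primed factors act first. Replacing $H$ by $H'$ then changes $J_a|\phi\rangle$ and $J_a^\dagger J_a|\phi\rangle$ by $O(\eta)$ in expected norm. The commutator term contributes at most $2\eta$. Therefore
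$$\mathbb E\|(\mathcal L_H-\mathcal L_{H'})e^{t\mathcal L_{H'}}(\rho)\|_1=O(N\eta).$$
Integrating over $0\le t\le T$ completes the proof. ∎
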